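# On the Optimum Order of SOR-Additive Multisplitting Methods and m-Step Preconditioners for Elliptic Difference Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast additive multisplitting methods can converge when each splitting may use its own ordering of the unknowns. The system considered is the $(2d+1)$-point discretization, with mesh size $h$ and $d\ge2$, of a Dirichlet diffusion problem with a positive scalar $C^2$ coefficient, on a cube or another sufficiently regular domain. We construct a convex combination of $O(\log\log h^{-1})$ independent forward and backward SOR sweeps whose iteration matrix has real eigenvalues and spectral radius at most $1-ch^{2/(d+1)}$. This improves by a power of $h$ on the rate of order $h$ of optimum SOR. The exponent $2/(d+1)$ is best possible for additive methods with scalar weights built from any number of P-regular point triangular splittings, in any orderings. A single forward-backward pair never has a rate better than order $h$. For odd $m$, the optimum condition number of the corresponding m-step preconditioners has the exact order $1+h^{-2/(d+1)}/m$.

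*Key words and phrases:* multisplitting methods, SOR-additive method, m-step preconditioners, P-regular splittings, orderings.

*AMS (MOS) Subject Classifications:* 65F10, 65F08, 65N22.

## 1 Introduction

Let
$$Ax=b \tag{1.1}$$
be the positive definite system obtained from the $(2d+1)$-point discretization, with mesh size $h$, of the Dirichlet problem for $-\operatorname{div}(p\operatorname{grad}u)$ in $d\ge2$ dimensions. Every ordering of the unknowns gives a decomposition $A=D-L-L^T$, where $D$ is diagonal and $L$ contains the couplings of each unknown to those which precede it. By a *triangular splitting* we mean
$$A=P-(P-A),\qquad P=\Delta-L,\qquad \Delta\ \text{diagonal}. \tag{1.2}$$
It is P-regular iff the diagonal matrix $P+P^T-A=2\Delta-D$ is positive definite. The SOR splittings, $\Delta=D/\omega$ with $0<\omega<2$, are the main examples.

Take $q$ P-regular triangular splittings, each with its own ordering, and weights $a_k>0$, $k=1(1)q$, with sum 1. The associated *additive method* is
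$$x^{(i+1)}=Hx^{(i)}+Gb,\qquad H=I-GA,\qquad G=\sum_{k=1}^q\frac{a_k}{2}\,(P_k^{-1}+P_k^{-T}). \tag{1.3}$$
It is a multisplitting method in the sense of [10], and its $2q$ sweeps are independent of one another. It is called *SOR-additive* when all the splittings are SOR splittings. Its m-step preconditioner $M_m$ (see [1], [2], [5]) is given by
$$M_m^{-1}=(I+H+\dots+H^{m-1})G,\qquad M_m^{-1}A=I-H^m. \tag{1.4}$$
We call $1-\rho(H)$ the *rate* of (1.3), and $\kappa(\cdot)$ denotes the ratio of the extreme eigenvalues.

The SOR-additive method with $q=1$ is due to Adams and Ong [2]. In [8] Hadjidimos and Yeyios showed that any number of P-regular splittings may be combined in this way. They also found the optimum $\omega$ for $q=1$ in the red-black ordering, where the resulting rate for (1.1) is of order $h^2$. Their results leave open whether more splittings can improve the order of convergence, and by how much.

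The classical standard of comparison is order $h$. This is the rate of optimum SOR for the model problem [15], and by [13] no reordering improves on a consistent ordering. Similarly, SSOR preconditioning gives a condition number $O(h^{-1})$ ([3], [15]). Random orderings are studied in [11] and the average over all orderings in [12]; the rates guaranteed there are at most of order $h^2$ for (1.1). Many orderings, among them a spiral one, are compared experimentally for incomplete factorizations in [6]. Smaller condition numbers are available from other kinds of preconditioners, such as factorizations with fill-in [9] and multilevel methods [14]. Here we use only sweeps on the given matrix.

Throughout we put
$$\alpha=\frac{2}{d+1}.$$
Under the assumptions of Section 2 we prove that **the optimum rate of (1.3) has the exact order $h^\alpha$**. This is $h^{2/3}$ in two dimensions and $h^{1/2}$ in three. In Section 3 we show that the rate is $O(h)$ for $q=1$ and $O(h^\alpha)$ for every $q$ (Thms 3.1, 3.2). In Section 4 we construct orderings which follow wide spiral channels. Finally, in Section 5 we use them to obtain the rate $ch^{\alpha+\varepsilon}$ with $q=O(\log(2/\varepsilon))$ SOR splittings, and hence the rate $ch^\alpha$ with $q=O(\log\log h^{-1})$ (Thm 5.1). The consequences for m-step preconditioners are given in Cor 5.1.

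## 2 Preliminary Results

Let $d\ge2$, $N\ge3$, $h=1/(N+1)$, and let the unknowns be indexed by a set $\Omega\subset\{1,\dots,N\}^d$. A cube of side $\ell$ is a product of $d$ intervals of $\ell$ consecutive integers. We assume that, for a fixed $\theta_0>0$:

- **(A1)** $\Omega$ contains a cube of side at least $\theta_0N$.
- **(A2)** For every $x\in\mathbb Z^d\setminus\Omega$ and every integer $r\ge1$, at least $\theta_0r^d$ lattice points of $x+[-r,r]^d$ lie outside $\Omega$.
- **(A3)** The coefficient $p$ is a fixed positive function in $C^2([0,1]^d)$.

The full cube and the usual L-shaped regions satisfy (A1) and (A2). Vectors in $\mathbb R^\Omega$ are extended by zero to $\mathbb Z^d$, and $A$ is defined by
$$v^TAv=\sum_{xy}p_{xy}(v_x-v_y)^2,\qquad p_{xy}=p\big(h(x+y)/2\big),$$
where the sum is over the lattice edges meeting $\Omega$. The positive constants $c$, $C$, and those implied by $O(\cdot)$, depend only on $d$, $\theta_0$ and $p$.

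With $\|\cdot\|$ the Euclidean norm, we set
$$E(v)=\sum_{xy}(v_x-v_y)^2,\qquad \|v\|_\lambda^2=E(v)+\lambda^{-2}\|v\|^2\quad(\lambda\ge1),$$
the sum now being over all lattice edges. The same expressions restricted to the points and edges of a cube $Q$ are written $E_Q(v)$ and $\|v\|_{\lambda,Q}^2$. For $v\in\mathbb R^\Omega$ we have
$$cE(v)\le v^TAv\le CE(v),\qquad \|v\|^2\le N^2E(v). \tag{2.1}$$
We also use the standard discrete Poincaré inequalities on a cube $Q$ of side $\ell$,
$$\sum_{x\in Q}|v_x-\bar v|^s\le C\ell^s\sum_{xy\subset Q}|v_x-v_y|^s,\qquad s=1,2. \tag{2.2}$$
Here $\bar v$ may be the mean or a median of $v$ on $Q$. It may also be taken to be 0 if $v$ vanishes on a fixed fraction of $Q$.

For a P-regular triangular splitting we write
$$S=P+P^T=A+(2\Delta-D),\qquad K=P-P^T,\qquad B=\tfrac12(P^{-1}+P^{-T}).$$
The following variational formula is well known. Formulas of this kind are used in the theory of convection-enhanced diffusion [7].

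**Lemma 2.1**

*The matrix $B$ is positive definite and*
$$2v^TB^{-1}v=J(v):=v^TSv+\max_{w\neq0}\frac{(w^TKv)^2}{w^TSw}. \tag{2.3}$$
*In particular $B\le2S^{-1}<2A^{-1}$ as quadratic forms, and the eigenvalues of $GA$ lie in $(0,2)$.*

**Proof**

We have $2B=P^{-T}SP^{-1}$ and $K^T=-K$. Hence
$$2B^{-1}=(S+K)S^{-1}(S-K)=S+K^TS^{-1}K,$$
which gives all the assertions. □

The extreme eigenvalues of $GA$ are denoted by $\nu_{\min}$ and $\nu_{\max}$. Thus $\rho(H)\ge1-\nu_{\min}$.

The next lemma removes the coefficient from the problem. Let $Z=\operatorname{diag}(p(hx)^{1/2})$, and let $K^\circ$ be the matrix $K$ of the same ordering for $p\equiv1$. So $(K^\circ v)_x$ is the sum of $v$ over the later neighbors of $x$ minus its sum over the earlier ones.

**Lemma 2.2**

*For the SOR splitting with $\omega=2/(1+\ell^{-2})$, $\ell\ge1$, in any ordering,*
$$J(Z^{-1}v)\le C\Big(\|v\|_\ell^2+\max_{w\ne0}\frac{(w^TK^\circ v)^2}{\|w\|_\ell^2}\Big).$$

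**Proof**

Here $S=A+\ell^{-2}D$, so $w^TSw$ is comparable to $\|w\|_\ell^2$. The entries of $Z^{\pm1}$ are bounded and change by $O(h)$ along an edge. By (2.1),
$$E(Z^{\pm1}w)\le CE(w),\qquad \|Z^{\pm1}w\|_\ell\le C\|w\|_\ell. \tag{2.4}$$
By (A3), $p_{xy}=(p(hx)p(hy))^{1/2}+O(h^2)$. Therefore
$$w^TKZ^{-1}v=(Zw)^TK^\circ v+O(h^2\|w\|\,\|v\|).$$
The last term is $O(\|w\|_\ell\|v\|_\ell)$ by (2.1), and (2.3), (2.4) give the result. □

## 3 Lower Bounds for Triangular Multisplittings

In this section we use only (A1) and the fact that the $p_{xy}$ lie between two positive constants. We may assume that $N$ is large, since otherwise the theorems are trivial.

By (A1) there is a cutoff $v^*\in\mathbb R^\Omega$ which equals 1 on a cube $Q^*$ of side at least $cN$ and satisfies
$$0\le v^*\le1,\qquad E(v^*)\le CN^{d-2}. \tag{3.1}$$
For an initial segment $\mathcal I$ of an ordering, $\partial\mathcal I$ denotes the set of edges joining $\mathcal I$ to $\Omega\setminus\mathcal I$.

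**Lemma 3.1**

*For every P-regular triangular splitting, every initial segment $\mathcal I$ of its ordering and every $v\in\mathbb R^\Omega$,*
$$\sum_{xy\in\partial\mathcal I}p_{xy}(v_x^2+v_y^2)\le5J(v).$$

**Proof**

Let $w=v1_{\mathcal I}$ and $X=\sum_{xy\in\partial\mathcal I}p_{xy}v_xv_y$. Since $\mathcal I$ is an initial segment and $K$ is skew-symmetric, $w^TKv=X$. Also $w^TS(v-w)=-X$, whence $w^TSw\le v^TSv+2X$. Therefore
$$(Kv)^TS^{-1}Kv\ge w^TKv-\tfrac14w^TSw\ge\tfrac12X-\tfrac14v^TSv,$$
and so $X\le2J(v)$. The sum in the statement is at most $2X+v^TAv\le5J(v)$. □

**Theorem 3.1**

*If $q=1$ in (1.3), then $\rho(H)\ge1-Ch$ for every ordering and every P-regular choice of $\Delta$.*

**Proof**

Choose $\mathcal I$ containing $\lfloor|Q^*|/2\rfloor$ points of $Q^*$. By (2.2) with $s=1$, applied to $1_{\mathcal I}$, at least $cN^{d-1}$ edges of $\partial\mathcal I$ lie in $Q^*$. Lemma 3.1 and (3.1) give
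$$J(v^*)\ge cN^{d-1}\ge cN\,v^{*T}Av^*.$$
Since $G=B$, it follows that $\nu_{\min}\le C/N$. □

For several splittings we need an estimate which is linear in $B$, so that it survives averaging.

**Lemma 3.2**

*For every P-regular triangular splitting and every $V\subset\Omega$,*
$$1_V^TB1_V\le C|V|^{\alpha}\sum_{x\in V}B_{xx}. \tag{3.2}$$

**Proof**

Fix $v\in\mathbb R^\Omega$ and put $u=|v|$ and $J=J(v)$, so that $E(u)\le CJ$. Tile $\mathbb Z^d$ by cubes $Q$ of side $\ell\ge2$, and let $m_Q$ be a median of $u$ on $Q$.

Suppose $m_Q>0$. The points of $Q$ where $u\ge m_Q$ lie in $\Omega$, and there are at least $\ell^d/2\ge2$ of them. Choose an initial segment $\mathcal I$ such that both $\mathcal I$ and its complement contain at least a third of these points. The function $\min(u,m_Q)^21_{\mathcal I}$ then equals $m_Q^2$ on at least a sixth of $Q$ and vanishes on at least a sixth. Along an edge $xy\in\partial\mathcal I$ it changes by at most $u_x^2+u_y^2$. Along any other edge it changes by at most $2m_Q|u_x-u_y|$. So (2.2) with $s=1$ and Lemma 3.1 yield
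$$m_Q^2\ell^{d-1}\le C\big(m_Q\ell^{d/2}E_Q(u)^{1/2}+J\big).$$
Consequently, for every $Q$,
$$m_Q\le C\ell^{1-d/2}E_Q(u)^{1/2}+C\ell^{(1-d)/2}J^{1/2}.$$
Together with (2.2) for $s=2$, this shows that $u\le C\ell^{(1-d)/2}J^{1/2}+u'$ pointwise, where $\|u'\|^2\le C\ell^2J$. For a nonempty $W\subset\Omega$ we take $\ell=\lceil|W|^{1/(d+1)}\rceil+1$ and obtain
$$\sum_{x\in W}u_x\le CJ^{1/2}\big(|W|\ell^{(1-d)/2}+|W|^{1/2}\ell\big)\le CJ^{1/2}|W|^{(1+\alpha)/2}. \tag{3.3}$$

Since $P$ is triangular, $B_{xx}=1/\Delta_{xx}$. Let
$$\tau=\sum_{x\in V}B_{xx},\qquad W=\{x\in V:\Delta_{xx}\le D_{xx}\}.$$
Then $|W|\le C\tau$, so the sum in (3.3) is at most $C(J\tau|V|^\alpha)^{1/2}$. On $V\setminus W$ we have $\Delta_{xx}\le2\Delta_{xx}-D_{xx}$, and the Cauchy–Schwarz inequality gives $\sum_{V\setminus W}u_x\le(\tau J)^{1/2}$. Thus $(1_V^Tv)^2\le C|V|^\alpha\tau J(v)$ for all $v$. Taking $v=B1_V$ and using (2.3) we get (3.2). □

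**Theorem 3.2**

*For every method (1.3), whatever the number of P-regular triangular splittings, their orderings, their diagonals and their scalar weights,*
$$\rho(H)\ge1-Ch^{\alpha},\qquad \kappa(GA)\ge ch^{-\alpha}. \tag{3.4}$$

**Proof**

By linearity (3.2) holds with $G$ in place of $B$. Put $t=N^{-d}\operatorname{tr}G$. P-regularity implies $t\le C$. By (3.1),
$$1_\Omega^TA^{-1}1_\Omega\ge\frac{(1_\Omega^Tv^*)^2}{v^{*T}Av^*}\ge cN^{d+2}.$$
Since $d\alpha=2-\alpha$, (3.2) with $V=\Omega$ gives
$$\nu_{\min}\le\frac{1_\Omega^TG1_\Omega}{1_\Omega^TA^{-1}1_\Omega}\le CtN^{-\alpha}. \tag{3.5}$$
This proves the first inequality.

For the second it suffices to show that $\nu_{\max}\ge ct$. Tile $\mathbb Z^d$ by cubes $Q$ of side $r$ and let
$$X=I-r^{-d}\sum_Q1_{Q\cap\Omega}1_{Q\cap\Omega}^T.$$
By (2.2), $X\le Cr^2A$. By (3.2), $\operatorname{tr}(GX)\ge(1-Cr^{d\alpha-d})\operatorname{tr}G$. As $\alpha<1$, we can fix $r$ independently of $N$ so that
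$$\tfrac12\operatorname{tr}G\le\operatorname{tr}(GX)\le Cr^2\operatorname{tr}(GA)\le Cr^2N^d\nu_{\max}.\qquad\square$$

**Remark**

If the transposed splittings are omitted, the iteration matrix is $\tilde H=I-\sum_ka_kP_k^{-1}A$. Since $v^TA\tilde Hv=v^TAHv$, (3.5) shows that the energy norm of $\tilde H$ is also at least $1-Ch^\alpha$.

## 4 Spiral Orderings

By Lemma 2.2, $J$ is small on a slowly varying function which is almost annihilated by $K^\circ$. We construct such functions in channels of width $\ell$, with an amplitude that may change appreciably only over a length $\ell^2$. A channel which fills a fixed part of a region of diameter $R$ has length about $R^d/\ell^{d-1}$. Equating the two lengths suggests the choice
$$\ell=\mu^d,\qquad R=\mu\ell=\mu^{d+1},\qquad\text{so that}\quad \ell^2=R^{2-\alpha}, \tag{4.1}$$
where $\mu$ is a large integer. The channels will follow the level surfaces of the 1-norm $|x|_1$. We therefore first need a partition of unity, of variable sign, made of functions of this norm.

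**Lemma 4.1**

*There is a Lipschitz function $f$, vanishing outside $[1,d+2]$, such that $\sum_{z\in\mathbb Z^d}f(|\xi-z|_1)=1$ for all $\xi\in\mathbb R^d$.*

**Proof**

Let $\zeta(t)=\min\{1,\max\{0,d+2-t\}\}$ and
$$f(t)=2^{-d}\sum_{i=0}^d(-1)^i\binom di\zeta(t+i).$$
This function has the stated support. Telescoping in each of $d$ variables gives
$$\sum_{n\in\mathbb N_0^d}f(t+|n|_1)=2^{-d}\zeta(t).$$
The point $\xi$ divides $\mathbb Z^d$ into $2^d$ orthants. In each of them the distances $|\xi-z|_1$ are the numbers $t+|n|_1$, $n\in\mathbb N_0^d$, for some $t\in[0,d]$. Each orthant thus contributes $2^{-d}$. □

The next lemma determines the order in which the turns of a channel are visited.

**Lemma 4.2**

*For every $s\ge1$ there is an enumeration $\gamma_0,\gamma_1,\dots$ of $\mathbb N_0\times\mathbb Z^{s-1}$ with the following properties.*

*(i) $|\gamma_{k+1}-\gamma_k|_\infty=1$, and $|\gamma_k|_1$ is nondecreasing.*

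*(ii) The polygon $\Gamma(k+\theta)=(1-\theta)\gamma_k+\theta\gamma_{k+1}$, $0\le\theta\le1$, does not intersect itself.*

*(iii) If $s\ge2$, the sides of $\Gamma$ on which the first coordinate does not vanish identically are exactly the segments joining $(r,t,\beta)$ to $(r+1,t-\operatorname{sgn}t,\beta)$, where $r\in\mathbb N_0$, $t\in\mathbb Z\setminus\{0\}$, $\beta\in\mathbb Z^{s-2}$.*

**Proof**

For $s=1$ take $\gamma_k=k$. Given the enumeration $(m_k,\beta_k)$ in dimension $s$, replace its $k$-th point by the arc
$$(m_k-|t|,\,t,\,\beta_k),\qquad t=-m_k(1)m_k,$$
traversed with $t$ increasing for even $k$ and decreasing for odd $k$. Consecutive arcs are then joined by segments on which the first coordinate vanishes and $t$ does not change sign. Properties (i) and (iii) follow.

The map $(r,t,\beta)\mapsto(r+|t|,\beta)$ collapses each arc to the corresponding old vertex. It maps each joining segment bijectively onto the corresponding old side. Hence (ii) is inherited. □

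From now on $s=d-1$. Up to translation, there are only finitely many configurations of two sides at distance at most 1. So by (ii) there is an integer $g$, depending only on $d$, with
$$g\,|\Gamma(k+\theta)-\Gamma(i+\theta)|_\infty\ge3\qquad(i\neq k,\ 0\le\theta\le1). \tag{4.2}$$

**Theorem 4.1**

*There are integers $n_0,\mu_0$, depending only on $d$, with the following property. Let $\mu\ge\mu_0$, let $\ell,R$ be given by (4.1), and put*
$$\varphi(x)=f(|x|_1/R),\qquad Q=\mathbb Z^d\cap[-(d+5)R,(d+5)R]^d.$$
*Then $\varphi=\psi_1+\dots+\psi_{n_0}+e$ on $\mathbb Z^d$, where all the terms vanish for $|x|_1>(d+4)R$ and*
$$\|\psi_i\|_\ell^2\le CR^d\ell^{-2},\qquad \|e\|_\ell^2\le CR^{d-2}. \tag{4.3}$$
*Moreover, for each $i$ there is an ordering of $Q$ for which*
$$|w^TK^\circ\psi_i|\le CR^{d/2}\ell^{-1}\|w\|_{\ell,Q}\qquad\text{for all }w. \tag{4.4}$$

**Proof**

Throughout, $\mu$ is assumed large. By an increment of a function we mean its change along a lattice edge.

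*Step 1: The amplitudes.* Let $r_k$ be the first coordinate of $\gamma_k$, and put
$$f_n=f(gn/\mu),\qquad W_n=\sum_{|\gamma_k|_1=n}(1+r_k).$$
At least $cn^{d-2}$ of the points in this sum have $r_k\ge n/2$, so $W_n\ge cn^{d-1}$. Define $u_0=0$ and
$$u_{k+1}=u_k+(f_{n+1}-f_n)\frac{1+r_k}{W_n},\qquad n=|\gamma_k|_1.$$
Then $u_k=f_n$ at the first point of norm $n$, and $u_k$ lies between $f_n$ and $f_{n+1}$ at the other points of that norm. The difference $f_{n+1}-f_n$ is $O(1/\mu)$, and it vanishes unless $n\ge c\mu$. Therefore
$$|u_{k+1}-u_k|\le C(1+r_k)\mu^{-d},\qquad u_k=f(g|\gamma_k|_1/\mu)+O(1/\mu). \tag{4.5}$$
We retain only the indices $k=0(1)k^*$ with $|\gamma_k|_1\le(d+3)\mu/g$. The first three and the last three $u_k$ are zero.

A *channel* is specified by an offset $o\in\{0,\dots,g-1\}^{d-1}$ and a direction: we use either the sequence $(\gamma_k,u_k)$, $k=0(1)k^*$, or its reverse. There are $n_0=2g^{d-1}$ channels, and (4.2), (4.5) hold in both directions. In Steps 2–4 we fix one channel, number its sequence in the chosen direction, and put
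$$y_k=(3,0,\dots,0)+o+g\gamma_k.$$

*Step 2: The turns.* For an integer $t$ let $\langle t\rangle=|t|-2$ if $t$ is negative and odd, and $\langle t\rangle=|t|$ otherwise. This modification of $|t|$ satisfies, without exception,
$$\langle x_2+1\rangle-\langle x_2-1\rangle=2\sigma,\qquad \sigma=\begin{cases}+1,&x_2\ge0,\\-1,&x_2<0.\end{cases} \tag{4.6}$$
Define
$$r(x)=\max\{|x_1|-g\ell,0\}+\langle x_2\rangle,\qquad y(x)=\ell^{-1}(r(x),x_3,\dots,x_d).$$
The components of vectors in $\mathbb R^{d-1}$ are indexed by $j=2(1)d$.

In the $(x_1,x_2)$-plane the level curves of $r$ are essentially diamonds, with horizontal pieces inserted at the top and the bottom. The channel runs counterclockwise along these curves, and it moves from $y_k$ to $y_{k+1}$ while crossing the top piece. To express this, let
$$\theta(x)=\begin{cases}\min\Big\{1,\max\Big\{0,\dfrac{g\ell-x_1}{2g\ell}\Big\}\Big\},&x_2\ge0,\\[2mm]1,&x_2<0,\end{cases}$$
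and, for $k=0(1)k^*-1$, let
$$Y^k(x)=y(x)-(1-\theta(x))y_k-\theta(x)y_{k+1},\qquad T_k=\{x\in\mathbb Z^d:|Y^k(x)|_\infty\le1\}.$$
By (4.2) the *turns* $T_k$ are disjoint. On $T_k$ we have
$$r(x)\ge\ell\max\{2,1+r_k\},\qquad |x|_1=g\ell|\gamma_k|_1+O(\ell). \tag{4.7}$$
Hence $T=\bigcup_kT_k$ lies in $\{|x|_1\le(d+4)R\}$, and its points with $x_2\in\{-1,0\}$ have $|x_1|>g\ell$.

Call an edge between the rows $x_2=-1$ and $x_2=0$ a *seam edge* if $x_1>0$ on it. Along any other edge meeting $T_k$, the function $Y^k$ changes by at most $3/\ell$ in the maximum norm. If $x$ is the lower and $x'$ the upper end of a seam edge meeting $T$, then
$$Y^{k+1}(x')-Y^k(x)=y(x')-y(x).$$
By (4.2), different turns are therefore adjacent only along seam edges, with the lower end in some $T_k$ and the upper end in $T_{k+1}$. The function $Y$ which equals $Y^k$ on $T_k$ thus has increments at most $3/\ell$ within $T$.

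Let $\arg x\in[0,2\pi)$ be the polar angle of $(x_1,x_2)$, and define
$$u(x)=u_k+(u_{k+1}-u_k)\frac{\arg x}{2\pi},\qquad x\in T_k.$$
By (4.5) and (4.7), the increments of $u$ within $T$, including those across the seam, are $O(\ell^{-1}\mu^{-d})=O(\ell^{-2})$. Also
$$u-\varphi=O(1/\mu)\quad\text{on }T, \tag{4.8}$$
and both $u$ and $\varphi$ vanish on the first two and the last two turns.

Fix a smooth function $\chi$, supported in $[-\frac34,\frac34]$, with $\sum_{n\in\mathbb Z}\chi(t-n)=1$. Let $\Phi(Y)=\prod_{j=2}^d\chi(Y_j)$. We define
$$\hat\psi=\Phi(Y),\qquad \psi=\tfrac12u\hat\psi\quad\text{on }T,$$
and extend both functions by zero. Then $\psi$ is bounded, has increments $O(1/\ell)$, and is supported on $O(R^d)$ points. This gives the first estimate in (4.3).

*Step 3: The ordering.* Divide each turn into its upper half ($\sigma=1$) and its lower half ($\sigma=-1$). Let $\mathbf e_j$ denote the coordinate vectors. For a given half of a given turn, the numbers
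$$b_j=\tfrac\ell2\big(Y^k_j(x+\mathbf e_1)-Y^k_j(x-\mathbf e_1)\big),\qquad j=2(1)d,$$
depend only on $x_1$ and lie in $[-1,1]$. Moreover $b_2=\operatorname{sgn}x_1$ for $|x_1|>g\ell$.

Any finite sequence in $[-1,1]$ can be rounded term by term to $\pm1$, with the terms $\pm1$ left unchanged, so that the accumulated error stays in $[-1,1]$. For each half-turn we can thus choose signs $s_j=s_j(x_1)$, $j=2(1)d$, such that $s_2=\operatorname{sgn}x_1$ for $|x_1|>g\ell$ and such that the sequences
$$\eta_2=\sigma(s_2-b_2),\qquad \eta_j=s_j-\sigma b_j,\quad j=3(1)d, \tag{4.9}$$
have sums of modulus at most 2 over every interval of values of $x_1$.

The ordering is defined as follows.

- The turns are taken by increasing $k$.
- In each turn the upper half comes first, by decreasing $x_1$, and then the lower half, by increasing $x_1$.
- Points of a half-turn with equal $x_1$ are ordered lexicographically by $(s_2x_2,\dots,s_dx_d)$.
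- The points of $Q\setminus T$ come last, in any order.

Put $s_1=-\sigma$. If $x$ and all its neighbors lie in $T$, then for every $j=1(1)d$,
$$x-s_j\mathbf e_j\ \text{ precedes }\ x,\qquad x\ \text{ precedes }\ x+s_j\mathbf e_j. \tag{4.10}$$
Inside a half-turn this is the definition. The remaining edges join the rows $x_2=0$ and $x_2=-1$. For $x_1<-g\ell$ their upper end comes first, in agreement with $s_2=-1$. For $x_1>g\ell$ their lower end belongs to the preceding turn, in agreement with $s_2=1$.

*Step 4: Proof of (4.4).* Let $x\in T$ satisfy $|Y(x)|_\infty\le\frac78$ and lie in neither the first nor the last turn. Then all its neighbors lie in $T$, and (4.10) gives
$$(K^\circ\psi)_x=\sum_{i=1}^ds_i\big(\psi(x+\mathbf e_i)-\psi(x-\mathbf e_i)\big).$$
By (4.6) and (4.9),
$$\sum_{i=1}^ds_i\big(Y_j(x+\mathbf e_i)-Y_j(x-\mathbf e_i)\big)=\frac{2\eta_j}{\ell},\qquad j=2(1)d.$$
Taylor's formula for $\Phi$ and the bound $O(\ell^{-2})$ for the increments of $u$ now give
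$$(K^\circ\psi)_x=\frac1\ell\sum_{j=2}^d\eta_j\,u(x)\,\partial_j\Phi(Y(x))+O(\ell^{-2}). \tag{4.11}$$
At all other points of $T$, both the left side and the sum vanish. Outside $T$ we have $K^\circ\psi=0$.

Fix $j$, $k$ and a lattice line parallel to $\mathbf e_1$. On this line the function $u\,\partial_j\Phi(Y)1_{T_k}$ is bounded, has increments $O(1/\ell)$, and vanishes at the points of $T_k$ adjacent along the line to the complement of $T_k$. Since the partial sums of $\eta_j$ are bounded, summation by parts gives
$$\Big|\sum\eta_j\,w\,u\,\partial_j\Phi(Y)\Big|\le C\sum\big(|w_{x+\mathbf e_1}-w_x|+\ell^{-1}|w_x|\big),$$
where both sums are over the points of $T_k$ on the line. We add these estimates over $j$, the lines and the disjoint turns. With (4.11) we obtain
$$|w^TK^\circ\psi|\le\frac C\ell\sum_{x\in T}\big(|w_{x+\mathbf e_1}-w_x|+\ell^{-1}|w_x|\big).$$
As $|T|\le CR^d$, the Cauchy–Schwarz inequality gives (4.4).

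*Step 5: The remainder.* With sums taken over the $n_0$ channels,
$$e:=\varphi-\sum\psi=\tfrac12\sum(\varphi-u)\hat\psi+\varphi\Big(1-\tfrac12\sum\hat\psi\Big)=:e'+e''.$$
By (4.8), $e'=O(1/\mu)$. Its increments are $O(R^{-1}+\ell^{-2}+(\mu\ell)^{-1})=O(1/R)$. Hence $\|e'\|_\ell^2\le CR^{d-2}$.

The function $e''$ is bounded and has increments $O(1/\ell)$, because $\varphi$ vanishes near the two ends of each channel. It remains to show that $e''$ is supported on $O(\ell^2R^{d-2})$ points. Let $\varphi(x)\ne0$. For each channel we have $\hat\psi(x)=\sum_k\Phi(Y^k(x))$, and the ends of the sequence are too far away to affect this sum. We distinguish two cases.

Case I: $\theta(x)\in\{0,1\}$. For each direction, as $o$ and $k$ vary, the points $y_k$ run once through all the integer points near $y(x)$ with first coordinate at least 3. Hence $\sum\hat\psi(x)=2$ if $r(x)\ge3\ell$.

Case II: $0<\theta(x)<1$, so that $|x_1|<g\ell$ and $x_2\ge0$. Suppose that $x_2>C\ell$ and, if $d\ge3$, that $|x_3|>C\ell$, with $C$ sufficiently large. By Lemma 4.2, the sides of $\Gamma$ in the region which can contribute are all the integer translates of one segment $[0,\delta]$. Here $\delta=1$ for $d=2$ and $\delta=(1,-\operatorname{sgn}x_3,0,\dots,0)$ for $d\ge3$. Each side is traversed once in each direction. Summing over the offsets we find
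$$\sum\hat\psi(x)=\sum_{\pm}\ \sum_{n\in\mathbb Z^{d-1}}\Phi\big(y(x)-n\pm\theta(x)g\delta\big)=2.$$

So $e''(x)\neq0$ is possible only if $x_1$ and at least one other coordinate are $O(\ell)$. There are $O(\ell^2R^{d-2})$ such points in $Q$. Therefore $\|e''\|_\ell^2\le CR^{d-2}$, which completes the proof. □

## 5 Optimum SOR-Additive Methods and m-Step Preconditioners

As in the theory of additive subspace corrections [14], we bound $G^{-1}$ by decomposing a given vector into parts, each of which is handled well by one splitting. In this section (A1)–(A3) are assumed. The first lemma treats one scale, by means of a quasi-interpolant of the type introduced in [4].

**Lemma 5.1**

*Let $\mu\ge\mu_0$, let $\ell,R$ be given by (4.1), and put $n_1=n_0(2d+11)^d$. There are $n_1$ SOR splittings of $A$, with $\omega=2/(1+\ell^{-2})$, such that every $v\in\mathbb R^\Omega$ has a decomposition $v=\sum_{i=1}^{n_1}v_i+v'+v''$ in $\mathbb R^\Omega$ with*
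$$J_i(Z^{-1}v_i)\le C\ell^{-2}\|v\|^2,\qquad \|v'\|_R^2\le CE(v),\qquad \|v''\|_\ell^2\le CR^{-2}\|v\|^2. \tag{5.1}$$
*Here $J_i$ is the form (2.3) of the $i$-th splitting.*

**Proof**

For $z\in R\mathbb Z^d$ let $Q_z=z+Q$, with $Q$ as in Thm 4.1. Let $\bar v_z$ be the mean of $v$ on $Q_z$ if $Q_z\subset\Omega$, and let $\bar v_z=0$ otherwise. The cubes have bounded overlap, so
$$R^d\sum_z\bar v_z^2\le C\|v\|^2. \tag{5.2}$$
Let $Q_z^+$ be the concentric cube of twice the radius. If $Q_z\not\subset\Omega$, then by (A2) $v$ vanishes on a fixed fraction of $Q_z^+$. In either case (2.2) gives
$$\sum_{x\in Q_z}(v_x-\bar v_z)^2\le CR^2E_{Q_z^+}(v).$$
By Lemma 4.1,
$$v':=v-\sum_z\bar v_z\,\varphi(\cdot-z)=\sum_z(v-\bar v_z)\,\varphi(\cdot-z).$$
Since $\varphi$ is bounded and has increments $O(1/R)$, the estimate for $v'$ follows. The estimate for $v''=\sum_z\bar v_z\,e(\cdot-z)$ follows from (4.3) and (5.2).

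Now divide the points $z$ into classes according to the residue of $z/R$ modulo $2d+11$ in each coordinate. The cubes of one class are disjoint. For each class and each function $\psi$ of Thm 4.1, order every cube $Q_z\subset\Omega$ of the class by the translate of the ordering belonging to $\psi$. Extend this arbitrarily to an ordering of $\Omega$. We obtain $n_1$ orderings, which do not depend on $v$.

Let $v_i=\sum\bar v_z\,\psi(\cdot-z)$, the sum being over the corresponding class. By (4.3), (4.4), (5.2) and the Cauchy–Schwarz inequality,
$$\|v_i\|_\ell\le C\ell^{-1}\|v\|,\qquad |w^TK^\circ v_i|\le C\ell^{-1}\|v\|\,\|w\|_\ell.$$
Lemma 2.2 gives the first estimate in (5.1). □

We can now prove the main result.

**Theorem 5.1**

*Let (A1)–(A3) hold and let $0<\varepsilon\le1$. There is an SOR-additive method (1.3), with $q\le C\log(2/\varepsilon)$ and all relaxation parameters in $[1,2)$, such that the eigenvalues of $H$ lie in*
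$$\big[-\tfrac23,\ 1-ch^{\alpha+\varepsilon}\big].$$
*The constants $c$ and $C$ do not depend on $\varepsilon$ or $h$.*

**Proof**

One of the splittings is a Gauss–Seidel splitting, in any ordering, with weight at least $\frac12$. For it $S=A+D\ge\frac32A$. So Lemma 2.1 gives $\nu_{\max}\le\frac12\cdot\frac43+\frac12\cdot2=\frac53$, which is the left endpoint. For bounded $N$ this splitting alone proves the theorem. We assume from now on that $N$ exceeds a large constant independent of $\varepsilon$.

*Choice of the scales.* Put $\beta=\alpha/(8(d+1))$ and $\delta=\alpha\beta/16$. Let $\Lambda$ be a large constant, to be fixed below. Starting from $\lambda_0=N$, and as long as $\lambda_j>N^{\alpha/4}$, define
$$t_j=\frac{N^{1+\varepsilon}}{\lambda_j},\qquad \mu_j=\Big\lfloor\Big(\frac{\lambda_j}{\Lambda t_j^\delta}\Big)^{1/(d+1)}\Big\rfloor,\qquad \ell_j=\mu_j^d,\qquad \lambda_{j+1}=\mu_j^{d+1}.$$
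Since $1\le t_j\le N^2$, for large $N$ we have
$$\mu_j\ge N^\beta\ge\mu_0,\qquad \Lambda t_j^\delta\le\frac{\lambda_j}{\lambda_{j+1}}\le2^{d+1}\Lambda t_j^\delta\le N^{3\delta}. \tag{5.3}$$
Let $j^*$ be the first index with $\lambda_{j^*}\le N^{\alpha/4}$. We have $t_0=N^\varepsilon$, and (5.3) gives $t_{j+1}\ge\Lambda t_j^{1+\delta}$. Hence $t_j\ge\Lambda^j$ and $\varepsilon(1+\delta)^j\le2$ for $j<j^*$. It follows that $j^*\le C\log(2/\varepsilon)$.

For each $j<j^*$ we take the $n_1$ splittings of Lemma 5.1 with $\mu=\mu_j$, each with weight $2^{-j-2}/n_1$. The Gauss–Seidel splitting receives the remaining weight. Thus $q=1+n_1j^*$.

*A recursive inequality.* Define the nondecreasing function
$$F(\lambda)=\max_{v\ne0}\frac{(Z^{-1}v)^TG^{-1}(Z^{-1}v)}{\|v\|_\lambda^2},\qquad \lambda\ge1.$$
For every splitting we have $G\ge a_kB_k$, and therefore $G^{-1}\le a_k^{-1}B_k^{-1}$. For the Gauss–Seidel splitting, Lemma 2.2 with $\ell=1$ gives $J(Z^{-1}v)\le C\|v\|^2$. Hence
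$$F(\lambda)\le C\lambda^2. \tag{5.4}$$

Next let $\|v\|_{\lambda_j}=1$, so that $E(v)\le1$ and $\|v\|\le\lambda_j$. Apply the triangle inequality to the $n_1+2$ terms of Lemma 5.1, where now $R=\lambda_{j+1}$ and $\ell_j^2=\lambda_{j+1}^{2-\alpha}$. We obtain
$$F(\lambda_j)\le C_0\Big[2^j\Big(\frac{\lambda_j}{\lambda_{j+1}}\Big)^2\lambda_j^\alpha+F(\lambda_{j+1})+\Big(\frac{\lambda_j}{\lambda_{j+1}}\Big)^2F(\ell_j)\Big], \tag{5.5}$$
with $C_0$ independent of $\Lambda$. We fix $\Lambda$ so that $\Lambda^{\alpha/4}\ge2$ and $\Lambda^{\alpha/2}\ge3C_0$.

*Solution of the inequality.* Let $\Theta(\lambda)=(N^{1+\varepsilon}\lambda)^{\alpha/2}$. We prove by descending induction that, for a sufficiently large constant $C_1$,
$$F(\lambda_j)\le C_1\Theta(\lambda_j),\qquad j=0(1)j^*. \tag{5.6}$$
By (5.4), $F(\lambda)\le C_1\Theta(\lambda)$ for all $1\le\lambda\le N^{\alpha/4}$. This covers $j=j^*$. For $j<j^*$ we estimate the three terms of (5.5), each with its factor $C_0$.

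(a) We have $\Theta(\lambda_j)=t_j^{\alpha/2}\lambda_j^\alpha$, $2^j\le t_j^{\alpha/4}$ and $2\delta\le\alpha/4$. So by (5.3) the first term is at most $C_04^{d+1}\Lambda^2\Theta(\lambda_j)$. This is at most $\frac13C_1\Theta(\lambda_j)$ if $C_1$ is large enough.

(b) By the induction hypothesis and (5.3), the second term is at most $C_0C_1\Lambda^{-\alpha/2}\Theta(\lambda_j)\le\frac13C_1\Theta(\lambda_j)$.

(c) We claim that $F(\ell_j)\le C_1\Theta(N^{3\delta}\ell_j)$. This is already known if $\ell_j\le N^{\alpha/4}$. Otherwise there is an index $i$, $j<i<j^*$, with $\lambda_{i+1}<\ell_j\le\lambda_i$. Then $\lambda_i\le N^{3\delta}\ell_j$, and the claim follows from the monotonicity of $F$ and the induction hypothesis. Since $\ell_j\le\lambda_jN^{-\beta}$ and $\alpha\le\frac23$, the third term is at most
$$C_0C_1N^{7\delta-\alpha\beta/2}\,\Theta(\lambda_j)=C_0C_1N^{-\delta}\,\Theta(\lambda_j).$$
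For large $N$ this is at most $\frac13C_1\Theta(\lambda_j)$.

This proves (5.6). In particular $F(N)\le C_1N^{\alpha+\varepsilon}$. By (2.1) and (2.4), for every $w\in\mathbb R^\Omega$,
$$w^TG^{-1}w\le F(N)\,\|Zw\|_N^2\le CN^{\alpha+\varepsilon}\,w^TAw.$$
Hence $\nu_{\min}\ge ch^{\alpha+\varepsilon}$. □

Combining this with Section 3 we obtain the optimum orders.

**Corollary 5.1**

*Let (A1)–(A3) hold. With the supremum and the infimum taken over all methods (1.3),*
$$ch^{2/(d+1)}\le\sup\,(1-\rho(H))\le Ch^{2/(d+1)},$$
*and, for every odd $m$,*
$$c\Big(1+\frac{h^{-2/(d+1)}}m\Big)\le\inf\,\kappa(M_m^{-1}A)\le C\Big(1+\frac{h^{-2/(d+1)}}m\Big).$$
*Both orders are attained by one SOR-additive method with $q=O(\log\log h^{-1})$. For this method the upper bound on $\kappa(M_m^{-1}A)$ holds for even $m$ as well.*

**Proof**

Thm 5.1 with $\varepsilon=1/\log N$ gives a method with $q=O(\log\log h^{-1})$ and $\rho=\rho(H)\le1-ch^\alpha$. Together with Thm 3.2 this proves the first assertion. For the same method and every $m\ge1$, (1.4) gives
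$$\kappa(M_m^{-1}A)\le\frac2{1-\rho^m}\le2+\frac2{m(1-\rho)}.$$

For an arbitrary method (1.3), the eigenvalues of $M_m^{-1}A$ are $1-(1-\nu)^m$, where $\nu\in(0,2)$ runs through the eigenvalues of $GA$. If $m$ is odd, the smallest of them is at most $m\nu_{\min}$ and the largest is at least $\min\{1,\nu_{\max}\}\ge\nu_{\max}/2$. Thus $\kappa(M_m^{-1}A)\ge\max\{1,\kappa(GA)/(2m)\}$, and (3.4) applies. □

**Remarks**

i) The lower bound for odd $m$ is unchanged if $G$ is multiplied by a positive scalar which keeps the eigenvalues of $GA$ in $(0,2)$. So the extrapolation studied in [8] cannot improve its order.

ii) With Chebyshev or Conjugate Gradient acceleration, the method of Cor 5.1 reduces the energy norm of the error by a fixed factor in $O(h^{-1/(d+1)})$ iterations. Counting all the sweeps, this takes $O(h^{-d-1/(d+1)}\log\log h^{-1})$ operations, against the classical $O(h^{-d-1/2})$ for SSOR preconditioning. The gain in order therefore persists on a single processor.

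iii) The results are asymptotic. The constants in the construction are large, and a sweep along a channel has longer chains of dependent updates than a sweep in the natural ordering. No claim is made about performance at practical mesh sizes.

iv) By Thm 5.1, a number of splittings independent of $h$ attains any exponent greater than $\alpha$. We do not know whether a bounded number attains $\alpha$ itself. Our lower bounds do not cover non-scalar diagonal weights, nor $\kappa(M_m^{-1}A)$ for even $m$.

## References

[1] L. Adams, m-Step Preconditioned Conjugate Gradient Methods, *SIAM J. Sci. Stat. Comput.*, **6**, (1985), 452–463.

[2] L.M. Adams and E.G. Ong, Additive Polynomial Preconditioners for Parallel Computers, *Parallel Computing*, **9**, (1988/89), 333–345.

[3] O. Axelsson, A Generalized SSOR Method, *BIT*, **12**, (1972), 443–467.

[4] Ph. Clément, Approximation by Finite Element Functions Using Local Regularization, *RAIRO Anal. Numér.*, **9**, (1975), 77–84.

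[5] P.F. Dubois, A. Greenbaum and G.H. Rodrigue, Approximating the Inverse of a Matrix for Use in Iterative Algorithms on Vector Processors, *Computing*, **22**, (1979), 257–268.

[6] I.S. Duff and G.A. Meurant, The Effect of Ordering on Preconditioned Conjugate Gradients, *BIT*, **29**, (1989), 635–657.

[7] A. Fannjiang and G. Papanicolaou, Convection Enhanced Diffusion for Periodic Flows, *SIAM J. Appl. Math.*, **54**, (1994), 333–408.

[8] A. Hadjidimos and A.K. Yeyios, *On Multisplitting Methods and m-Step Preconditioners for Parallel and Vector Machines*, Technical Report CSD-TR-92-060, Purdue University, 1992.

[9] Y. Notay and Z. Ould Amar, A Nearly Optimal Preconditioning Based on Recursive Red-Black Orderings, *Numer. Linear Algebra Appl.*, **4**, (1997), 369–391.

[10] D.P. O'Leary and R.E. White, Multisplittings of Matrices and Parallel Solution of Linear Systems, *SIAM J. Alg. Disc. Meth.*, **6**, (1985), 630–640.

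[11] P. Oswald and W. Zhou, Random Reordering in SOR-Type Methods, *Numer. Math.*, **135**, (2017), 1207–1220; arXiv:1510.04727.

[12] R. Sun, Z.-Q. Luo and Y. Ye, On the Efficiency of Random Permutation for ADMM and Coordinate Descent, *Math. Oper. Res.*, **45**, (2020), 233–271; arXiv:1503.06387.

[13] R.S. Varga, Orderings of the Successive Overrelaxation Scheme, *Pacific J. Math.*, **9**, (1959), 925–939.

[14] J. Xu, Iterative Methods by Space Decomposition and Subspace Correction, *SIAM Review*, **34**, (1992), 581–613.

[15] D.M. Young, *Iterative Solution of Large Linear Systems*, Academic Press, New York, 1971.
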